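\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Decentralized Constrained Optimization:\\ Near-Optimal Rates for Constraints with Short Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of smooth convex functions over an intersection of closed convex sets. Each function and each set is held by one node of a fixed, known, strongly connected directed graph of diameter $\Delta$. For arbitrary local data, $N$ communication rounds can guarantee only about $\Delta/N$ for the distance to the constraints and $\Delta^2/N^2$ for the objective. We improve both exponents when the data of each node can be written in $q$ messages of about one vector each. For $N\ge\max\{\Delta,q\}$, a randomized algorithm uses $N$ rounds, up to logarithmic factors, and returns a point whose objective exceeds the optimum by $O(q\Delta^2/N^3)$. Its root-mean-square distance to the sets is $O(\Delta\sqrt q/N^{3/2})$, and its largest distance is $O(\Delta\sqrt{\max\{\Delta,q\}}/N^{3/2})$. The sets need not be smooth or satisfy a constraint qualification. The algorithm uses spanning trees, lets a sample of the nodes disclose their data, and is not charged for local computation. In high dimension, and in the worst case over graphs and description formats, all three bounds are optimal up to logarithmic factors among all randomized algorithms with the same message size.
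\end{abstract}

\section{Introduction}

In the Decentralized Constrained Optimization Problem (DCOP), $M$ nodes cooperate to solve
\begin{equation}\label{eq:dcop}
\min_{x\in\R^m}\ f(x)=\frac1M\sum_{v=1}^M f_v(x)\qquad\text{s.t.}\qquad x\in\bigcap_{v=1}^M S_v ,
\end{equation}
where initially only node $v$ knows the smooth convex function $f_v$ and the closed convex set $S_v$. Shahriari-Mehr, Bosch and Panahi \cite{dagp} proposed the DAGP algorithm for this problem on directed graphs. Under a spectral assumption, they report the rate $N^{-1/2}$ for the objective and for the distance to each set. The question behind their work is how accurately a directed network can solve \eqref{eq:dcop} in $N$ rounds, when a link carries only a few vectors per round.

The usual answer treats the local data as black boxes. Every step of a centralized first-order method then costs one traversal of the network. With diameter $\Delta$, this leads to the benchmarks $\Delta/N$ for feasibility and $(\Delta/N)^2$ for the objective.

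The constrained experiments of \cite{dagp} have a feature that this answer ignores. Each node holds one half-space and one function $\log\cosh(a_v^Tx-b_v)$, so its entire data is about as long as one DAGP message. A large network cannot collect all such data in one place. However, while one gradient crosses the network, about $\Delta$ descriptions can follow it in a pipeline. We determine how much this helps.

\subsection{Contributions}

Suppose that the data of each node fit in $q$ messages, the functions are $L$-smooth, and some solution has norm at most $R$. For $N\ge\max\{\Delta,q\}$ and $2\le p\le\infty$, define
\begin{equation}\label{eq:rates}
\delta(N)=\frac{LR^2\,q\,\Delta^2}{N^3},\qquad
\varepsilon_p(N)=\frac{R\,\Delta\,q^{1/p}\max\{\Delta,q\}^{1/2-1/p}}{N^{3/2}} .
\end{equation}
\begin{itemize}
\item We give a randomized algorithm for every fixed, known, strongly connected directed graph. With messages of about one vector, and in $N$ rounds up to logarithmic factors, it attains excess objective $O(\delta(N))$ and $\ell_p$-mean distance $O(\varepsilon_p(N))$ to the sets. The number of nodes and the dimension enter the round count only through logarithms.
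\item We prove that, in high dimension and in the worst case over graphs and description formats, no randomized algorithm improves either bound by more than logarithmic factors. Only the length of the messages is restricted. There is no linear span assumption.
\item Our main tool for the upper bound is an accelerated method with a \emph{maximal inequality}. The penalty stays small on average even if every node is charged for its own worst iterate. This lets one small sample of constraints serve the whole run.
\end{itemize}
These results concern communication. Unlike DAGP, our algorithm has a root node that solves convex subproblems, and about $N/q$ nodes, up to logarithmic factors, disclose their data to it.

\subsection{Literature Review}

We discuss algorithms for DCOP, known limits on communication, and the sources of our techniques.

\subsubsection{Decentralized constrained optimization}

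Projected consensus with individual sets was studied in \cite{nop}. On undirected graphs, individual sets can be handled by PG-EXTRA \cite{pgextra} and by recent fast splitting methods \cite{nnt,ptt}. Primal-dual methods with inner averaging rounds apply to directed graphs \cite{ah}. DAGP was analyzed further in \cite{dagp2} and made asynchronous in \cite{asy}. The guarantees of these methods do not depend on the length of the local data. Theorem~\ref{thm:lower} shows that no such guarantee can pass the benchmarks above by more than logarithmic factors. Distributed algorithms that sample constraints are known for linear programs \cite{akz}, but their round complexity grows linearly with the dimension.

\subsubsection{Limits on communication}

The multi-round lower bounds of \cite{as,scaman,kovalev} restrict the vectors that a node may form. Bandwidth limits in stochastic optimization are studied in \cite{tyurin}. Our lower bound uses alternating extraction, due to Dziembowski and Pietrzak \cite{dp}, together with the local extractors of Vadhan \cite{vadhan}. We encode this computation in convex sets. The standard bound for $k$-step pointer chasing \cite{myz} loses a factor $k$ in communication, which would change the exponents here.

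\subsubsection{Sampling and acceleration}

The closest earlier result is that of Jin, Karmarkar, Sidford and Wang \cite{jksw}. For smooth finite sums, they trade full gradients against sampled components by reusing one sample across accurately solved proximal problems. Their trade-off underlies the upper bound $\delta(N)$ and the case $p=2$, and we use their principle. It does not cover $p>2$, and in particular the largest distance, which is the measure used in \cite{dagp}. There, the nodes that must be sampled depend on the iterate.

Karmarkar, O'Carroll and Sidford \cite{kos} solve bilinear matrix games with $\tO(\varepsilon^{-2/3})$ matrix-vector products. Our use of anchors at several time scales is a primal, accelerated adaptation of their prox multi-point method. We also use acceleration over small balls \cite{ball}, damped momentum \cite{ms}, sampled models with an exact gradient \cite{dane}, leave-one-out stability \cite{ssss}, and randomly shifted rounding \cite{sz}. To our knowledge, the maximal inequality, the upper bound for arbitrary convex sets with $p>2$, and the matching lower bounds are new.

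\subsection{Paper Outline}

Section~\ref{sec:main} presents the model, the algorithm and the two theorems. Section~\ref{sec:cons} discusses their consequences. Proofs are in the appendices. We first give two definitions.

\begin{definition}[Feasibility gap]
For $p<\infty$, let
\[
\gap_p(x)=\Big(\frac1M\sum_v\dist(x,S_v)^p\Big)^{1/p},
\]
and let $\gap_\infty(x)=\max_v\dist(x,S_v)$.
\end{definition}

\begin{definition}[Diameter and trees]
The diameter of a strongly connected directed graph is the largest length of a shortest directed path. After a root is chosen, shortest paths from the root form the \emph{out-tree}, and shortest paths to the root form the \emph{in-tree}. Their depths are at most the diameter.
\end{definition}

\subsection{Mathematical Notation}

Norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, and $P_S$ is the projection onto $S$. For a differentiable convex function $h$, we write
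\[
D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .
\]
The letters $c$ and $C$ denote positive absolute constants. The notation $\tO$ hides a fixed power of $\log\Lambda$, where $\Lambda=2+mMN+G/(LR)$ and $G$ is a bound on $\max_v\|\nabla f_v(0)\|$.

\section{Problem Setting and Proposed Algorithm}\label{sec:main}

\subsection{Problem Formulation}

The nodes solve \eqref{eq:dcop} in synchronous rounds. In each round, every directed link carries one message of $B$ bits. Local computation and randomness are free. At the end, every node outputs a point.

A \emph{format of length $q$} assigns to each node $v$ a publicly known map from strings of $qB$ bits to pairs $(f_v,S_v)$. The private input of node $v$ is its string, which we call its \emph{description}. For example, suppose that a message holds one vector. Then a half-space, a ball or a box with finite-precision coefficients has $q=O(1)$, as does a fixed loss applied to one data point. A polyhedron given by $q$ inequalities has length $O(q)$.

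\subsection{SAGP Algorithm}

We call the algorithm Sampled and Anchored Gradient Projection (SAGP). The root directs it. The other nodes evaluate gradients and projections, add vectors along the in-tree, and occasionally send their descriptions.

Rescale so that $L=R=1$, and replace $p$ by $\min\{p,\max\{2,\log_2M\}\}$. Set
\begin{equation}\label{eq:par}
k=\Big\lceil\frac N\Delta\Big\rceil,\quad s=\Big\lceil\frac Nq\Big\rceil,\quad
\omega=\max\Big\{1,\frac sk\Big\}^{1/p},\quad \delta=\frac1{k^2s},\quad
\varepsilon=\frac1{\omega k\sqrt{\min\{k,s\}}} .
\end{equation}
The algorithm will use $\tO(k)$ network traversals and $\tO(s)$ descriptions. For $\eta\in[\varepsilon,\sqrt p]$ and $\sigma\in[0,1/\delta]$, define
\[
u_v(x)=\sqrt{1+\frac{\dist(x,S_v)^2}{\eta^2}},\qquad
\Omega(x)=\|x\|^2+\frac1M\sum_vu_v(x)^p,\qquad F=\sigma f+\Omega .
\]
Thus $F=\sum_vh_v$, where $h_v=(\sigma f_v+\|\cdot\|^2+u_v^p)/M$. Node $v$ computes $\nabla h_v$ from one gradient and one projection. Put $r=\omega\eta/(13p)$. The integers $I,H$ and the tolerances $\zeta\le\tau$ below are fixed in Appendix~A. The \emph{fine grid} is $(\zeta/\sqrt m)\mathbb Z^m$.

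\paragraph{Sequence of stages.}
A stage approximately minimizes $F$, starting from the output of the previous stage. Begin with $x=0$, $\sigma=0$ and $\eta=\sqrt p$.
\begin{enumerate}
\item While $\eta>\varepsilon$, replace $\eta$ by $\max\{\varepsilon,\eta/(1+1/p)\}$ and run a stage.
\item Let $\sigma$ be the largest number $2^{-i}/\delta$, with $i\ge0$ an integer, that is at most $1/(G+2)$. Run a stage and estimate $\Omega$ at its output to within $1/2$. Stop if the estimate is at least $7/2$ or if $\sigma=1/\delta$. Otherwise double $\sigma$, and repeat the stage and the test.
\end{enumerate}
The last output is rounded to the fine grid and broadcast.

\paragraph{One stage.}
Let $J$ be the least positive integer for which $\theta:=100J2^{-J}\le1/(2k)$. Put $W=\theta+\sum_{j=1}^J2^{-j}$. Then $\theta>1/(4k)$ and $1\le W\le3/2$. Given the starting point $x_0$, initialize $z_1=0$ and the \emph{anchors} $c^1=\dots=c^J=x_0$. With $c_t^j$ denoting the current anchors, step $t=1,2,\dots$ is
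\begin{equation}\label{eq:step}
\begin{aligned}
a_t&=\frac1W\Big(\theta z_t+\sum_{j=1}^J2^{-j}c_t^j\Big), &
(x_t,\lambda_t)&=\mathrm{Search}(a_t),\\
z_{t+1}&=z_t+\frac W\theta(x_t-a_t), & \gamma_t&=k^2/\lambda_t\in(0,1].
\end{aligned}
\end{equation}
Steps are grouped into \emph{epochs}. An epoch ends as soon as its weights $\gamma_t$ sum to at least $1$. For each $j$, the epochs are grouped into consecutive \emph{$j$-blocks} of $2^{j-1}$ epochs. At the end of a $j$-block $\mathcal I$, we update
\begin{equation}\label{eq:anchor}
c^j\leftarrow c^j+2^{-j}\sum_{t\in\mathcal I}\gamma_t(x_t-c^j).
\end{equation}
This is a convex combination, because the total weight of a $j$-block lies in $[2^{j-1},2^j)$. After $2^{J-1}$ epochs, the stage returns $\sum_t\gamma_tx_t/\sum_t\gamma_t$.

\paragraph{The procedure $\mathrm{Search}(a)$.}
Round $a$ to a point $\tilde a$ of the fine grid. For $\lambda=2^Ik^2,2^{I-1}k^2,\dots,k^2$, call the solver below to approximate
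\begin{equation}\label{eq:prox}
x^\circ=\argmin_x\ F(x)+\frac\lambda2\|x-\tilde a\|^2 .
\end{equation}
Round the approximation to the nearest point $x$ of a cubic grid of side $\tau/\sqrt m$, translated by a fresh uniformly random shift. Return $(x,\lambda)$ as soon as $\|x-a\|>r$ or $\lambda=k^2$.

\paragraph{The sampled solver.}
Before the algorithm starts, each node draws independent uniform numbers $U_{v,1},\dots,U_{v,H}\in[0,1]$. \emph{They are never redrawn.} In a call with data $(\tilde a,\lambda)$, put
\[
\cK=\mathbb B(\tilde a,3r),\qquad
L_v=\frac1M\Big(\sigma+2+\frac{p^2}{\eta^2}\Big(u_v(\tilde a)+\frac{9r}\eta\Big)^{p-2}\Big).
\]
Let $\pi_v$ be the least integer power of two that is at least $\min\{1,8L_v/\lambda\}$. Starting from $y_0=\tilde a$, do the following for $i=1,\dots,H$.
\begin{enumerate}
\item The root broadcasts $y_{i-1}$. By summing deterministically rounded local gradients, it obtains $g$ with $\|g-\nabla F(y_{i-1})\|\le\zeta$.
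\item Each node with $U_{v,i}\le\pi_v$ sends its description to the root, unless it has done so before.
\item The root computes
\begin{equation}\label{eq:model}
y^+=\argmin_{x\in\cK}\ \langle g,x\rangle+\sum_{v:\,U_{v,i}\le\pi_v}\frac{D_{h_v}(x,y_{i-1})}{\pi_v}+\frac\lambda2\|x-\tilde a\|^2 .
\end{equation}
It obtains $y_i\in\cK$ by rounding each coordinate of $y^+$ towards $\tilde a$ on the fine grid.
\end{enumerate}
The solver returns $y_H$.

The algorithm must keep the set of sampled nodes small, although $\pi_v$ grows with the violation of $S_v$. An ordinary accelerated method might violate a different group of constraints at every step. The anchors prevent this by damping oscillations at all time scales. The shifted rounding serves a second purpose: with high probability, it erases the dependence of the iterates on the sample, so that the sample can be reused.

\subsection{Convergence Analysis}

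\subsubsection{Assumptions}

\begin{assumption}\label{a1}
The directed graph is fixed, strongly connected and known to the nodes. Its diameter is at most $\Delta$, where $\Delta\ge1$.
\end{assumption}

\begin{assumption}\label{a2}
Each $f_v$ is convex and $L$-smooth, with $\|\nabla f_v(0)\|\le G$. Each $S_v$ is closed and convex. Problem \eqref{eq:dcop} has a solution $x^*$ with $\|x^*\|\le R$. The bounds $L,R>0$ and $G$ are known.
\end{assumption}

\begin{assumption}\label{a3}
The data are given in a format of length $q$, where $q\ge1$ is an integer.
\end{assumption}

\subsubsection{Main Results}

Write $f^*=f(x^*)$, and recall the rates \eqref{eq:rates}.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{a1}--\ref{a3} hold. Let $2\le p\le\infty$, $N\ge\max\{\Delta,q\}$ and $B\ge Cm\log^2\Lambda$. With probability at least $9/10$, SAGP ends within $\tO(N)$ rounds, at most $\tO(N/q)$ nodes send their descriptions, and all nodes output the same point $x$, which satisfies
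\[
f(x)-f^*\le3\,\delta(N),\qquad \gap_p(x)\le27\,\varepsilon_p(N).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $L,R>0$, and let the integers $\Delta\ge3$, $q\ge1$, $N\ge\max\{\Delta,q\}$, $m$ and $B$ satisfy $B\ge m\ge CN^4\log^5(NB)$. There is a graph of diameter $\Delta$, with $O(N^2)$ nodes and bidirectional links, and there are two formats of length $q$, such that the following hold for every randomized $N$-round algorithm, even with shared randomness.
\begin{enumerate}
\item[(a)] On some instance of the first format, in which all $f_v=0$, with probability at least $1/3$ some node outputs a point $x$ with
\[
\gap_p(x)\ge\frac{c\,\varepsilon_p(N)}{\log^{3/2}(NB)}\qquad\text{for all }p\in[2,\infty].
\]
\item[(b)] On some instance of the second format, in which all $S_v=\R^m$, with probability at least $1/3$ some node outputs a point $x$ with
\[
f(x)-f^*\ge\frac{c\,\delta(N)}{\log^2(NB)} .
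\]
\end{enumerate}
These instances satisfy Assumption~\ref{a2} with $G=LR$.
\end{theorem}

Both theorems apply when $m$ is a suitable polynomial in $N$ and $B=\lceil Cm\log^2\Lambda\rceil$. They then match up to powers of $\log N$.

\section{Consequences and Comparisons}\label{sec:cons}

For $q=O(1)$, which includes the constrained test problems of \cite{dagp}, Theorem~\ref{thm:upper} gives the following round counts. Logarithmic factors and an additive $\Delta$ are omitted.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Target & Black-box benchmark & SAGP\\
\hline
$f(x)-f^*\le\delta$ & $\Delta\,(LR^2/\delta)^{1/2}$ & $\Delta^{2/3}(LR^2/\delta)^{1/3}$\\
$\gap_2(x)\le\varepsilon$ & $\Delta R/\varepsilon$ & $\Delta^{2/3}(R/\varepsilon)^{2/3}$\\
$\gap_p(x)\le\varepsilon$ & $\Delta R/\varepsilon$ & $\Delta^{1-2/(3p)}(R/\varepsilon)^{2/3}$\\
$\gap_\infty(x)\le\varepsilon$ & $\Delta R/\varepsilon$ & $\Delta\,(R/\varepsilon)^{2/3}$\\
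\hline
\end{tabular}
\end{center}

Taking $q=N$ in Theorem~\ref{thm:lower} shows that the middle column is a lower bound when descriptions may be long. At the other extreme, the root can collect all descriptions in $O(Mq+\Delta)$ rounds. Theorem~\ref{thm:upper} is therefore informative when $q\le N\ll Mq$.

The bound on the objective is one-sided, since a slightly infeasible point can lie below $f^*$. Suppose, as in \cite{dagp}, that there are normal vectors $n_v$ to $S_v$ at $x^*$ with $\sum_v(\nabla f_v(x^*)+n_v)=0$. Convexity then gives
\[
f(x)-f^*\ge-\frac1M\sum_v\|n_v\|\dist(x,S_v),
\]
so the absolute error also decays at least as fast as $N^{-3/2}$.

The proof of Theorem~\ref{thm:upper} uses only that $x^*$ is feasible and $\|x^*\|\le R$. It therefore also covers convex $G$-Lipschitz functions $f_v$ that are not smooth, such as hinge losses. Replace each $f_v$ by its $L$-smooth Moreau envelope, which has the same description and lies between $f_v-G^2/(2L)$ and $f_v$. Since $\delta(N)=L\varepsilon_2(N)^2$, the choice $L=G/\varepsilon_2(N)$ gives $f(x)-f^*\le4G\varepsilon_2(N)$.

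Finally, a sharper analysis of DAGP cannot give our feasibility rate. The next statement covers DAGP started at zero, and its variants with prescribed momentum, anchoring or averaging.

\begin{proposition}\label{prop:linear}
Let $M$ be even, $m=2$ and $f_v=0$. Consider a method that starts from zero vectors and uses only projections and linear combinations with data-independent coefficients. Suppose that each node projects at most once per round. For every $N$ and every node, there is an instance whose sets are lines through $(1,0)$, described by $O(\log(2N))$ bits each, on which that node's output after $N$ rounds has $\gap_2\ge1/(8N+4)$.
\end{proposition}

\section{Conclusion}

For $N\ge\max\{\Delta,q\}$, we have determined the worst-case, high-dimensional accuracy attainable for DCOP in $N$ rounds, up to logarithmic factors. The rates are $N^{-3}$ for the excess objective and $N^{-3/2}$ for feasibility. The hard instances are polyhedra given by a public code, so we do not claim that the dependence on $\Delta$ is optimal when every set is a single half-space. We have not optimized the logarithmic factors or tested the algorithm numerically.

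\appendix
\section*{Appendix A: Proof of Theorem \ref{thm:upper}}

Reducing $p$ to $p_0=\max\{2,\log_2M\}$ does not increase $\varepsilon_p(N)$, and $\gap_\infty\le2\gap_{p_0}$. We therefore work with $p\le p_0$ and restore the factor $2$ at the end. By \eqref{eq:par}, we have $\delta\le\delta(N)$ and $\varepsilon\le\varepsilon_p(N)$. In every stage,
\begin{equation}\label{eq:budget}
\frac1{(k\omega\eta)^2}\le\min\{k,s\},\qquad \omega^p\min\{k,s\}=s,\qquad \frac\sigma{k^2}\le s .
\end{equation}

The \emph{ideal run} is the run in which every call to the solver returns the exact point $x^\circ$ of \eqref{eq:prox}. It depends on the grid shifts but not on the numbers $U_{v,i}$. We first analyze the ideal run for arbitrary shifts. We then show that the actual run coincides with it with high probability.

\begin{lemma}\label{lem:pen}
Put $\psi_v=u_v^{p/2}$. The functions $h_v$ and $\sqrt\Omega$ are convex, and for all $x,y$,
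\begin{equation}\label{eq:hell}
D_F(y,x)\ge\frac1M\sum_v(\psi_v(y)-\psi_v(x))^2 .
\end{equation}
In each call, $h_v$ is $L_v$-smooth on $\mathbb B(\tilde a,9r)$, and
\begin{equation}\label{eq:coco}
\|\nabla h_v(x)-\nabla h_v(y)\|^2\le2L_vD_{h_v}(x,y)\qquad(x,y\in\cK).
\end{equation}
\end{lemma}

\begin{proof}
The function $u_v$ is convex, differentiable and $(1/\eta)$-Lipschitz. Since $p\ge2$, the function $\psi_v$ is positive and convex. Hence $h_v$ is convex. So is $\sqrt\Omega$, which is the Euclidean norm of a vector of nonnegative convex functions. Convexity of $\psi_v$ gives
\[
D_{\psi_v^2}(y,x)\ge\psi_v(y)^2-\psi_v(x)^2-2\psi_v(x)(\psi_v(y)-\psi_v(x))=(\psi_v(y)-\psi_v(x))^2 ,
\]
which implies \eqref{eq:hell}.

Next, $\nabla u_v^p(x)=p\eta^{-2}u_v(x)^{p-2}(x-P_{S_v}x)$. The map $x\mapsto x-P_{S_v}x$ is nonexpansive, and its norm is at most $\eta u_v(x)$. Thus, on a convex set where $u_v\le\bar u$, the gradient has Lipschitz constant at most $p(p-1)\eta^{-2}\bar u^{p-2}$. This proves the smoothness claim.

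For $x,y\in\cK$, the point $x-(\nabla h_v(x)-\nabla h_v(y))/L_v$ is within $\|x-y\|\le6r$ of $x$, so it lies in $\mathbb B(\tilde a,9r)$. Applying the descent inequality at this point to the nonnegative function $D_{h_v}(\cdot,y)$ gives \eqref{eq:coco}.
\end{proof}

\subsection*{The ideal run}

Let $x^\dagger$ be the minimizer of the strongly convex function $F$. Call a stage \emph{admissible} if
\[
\Omega(x_0)\le9,\qquad F(x_0)-F(x^\dagger)\le40,\qquad\|x^\dagger\|\le13 .
\]
Put $\Gamma=50J$ and $t_{\max}=2^{J-1}+\lceil338\,\Gamma p^2k\rceil=\tO(k)$. From \eqref{eq:step},
\begin{equation}\label{eq:id}
\sum_j2^{-j}(x_t-c_t^j)+\theta(x_t-z_{t+1})=0 .
\end{equation}

\begin{lemma}\label{lem:search}
One can fix $I=O(p\log\Lambda)$ and $\tau=\Lambda^{-O(p)}$ so that, for every $\zeta\le\tau$, the following hold during the first $t_{\max}+1$ steps of an admissible ideal stage. All iterates have norm at most $\Lambda^{O(1)}$, every $x^\circ$ lies in its ball $\cK$, and $x_t$ is within $4r$ of both $a_t$ and $\tilde a_t$. Moreover, the residuals $e_t=\nabla F(x_t)+\lambda_t(x_t-a_t)$ satisfy
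\[
\sum_t\gamma_t\|e_t\|\,\|z_{t+1}-x^\dagger\|\le1 .
\]
\end{lemma}

\begin{proof}
Both $r$ and $1/r$ are at most $\Lambda^{O(1)}$. Take $\tau\le r/4$ for all stages, and use induction on the steps. A step with $\|x_t-a_t\|\le4r$ moves $z$ by at most $24kr$. By \eqref{eq:id}, $x_t$ is a convex combination of $z_{t+1}$ and the anchors. Hence all iterates, anchors and centers so far have norm at most $3+24kr(t_{\max}+1)\le\Lambda^{O(1)}$. Consequently, $\|\nabla F(\tilde a)\|$ and $\sum_vL_v$ are at most $\Lambda^{O(p)}$.

Fix $I$ so that $2^Ik^2r$ exceeds this bound on $\|\nabla F(\tilde a)\|$. At the first level of the search, strong convexity gives $\|x^\circ-\tilde a\|\le r$. If the search does not return at level $2\lambda$, then
\[
\|x^\circ(2\lambda)-\tilde a\|\le r+\tau+\zeta\le3r/2 .
\]
At this point, the objective of level $\lambda$ has gradient $-\lambda(x^\circ(2\lambda)-\tilde a)$. Strong convexity gives $\|x^\circ(\lambda)-x^\circ(2\lambda)\|\le3r/2$, so $x^\circ(\lambda)\in\cK$. The two bounds $4r$ follow, which completes the induction.

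Finally, the optimality condition for $x^\circ$ gives $\gamma_t\|e_t\|\le(\sum_vL_v+2k^2)\tau$. A small enough $\tau=\Lambda^{-O(p)}$ proves the last claim.
\end{proof}

\begin{lemma}\label{lem:stage}
An admissible ideal stage ends within $t_{\max}$ steps. Its output $x$ satisfies $F(x)\le F(x^\dagger)+1$, and
\begin{equation}\label{eq:energy}
\sum_t\gamma_t\sum_{j=1}^J2^{-j}D_F(c_t^j,x_t)\le\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
By convexity and \eqref{eq:id},
\[
\sum_j2^{-j}\big[F(x_t)-F(c_t^j)+D_F(c_t^j,x_t)\big]+\theta\big[F(x_t)-F(x^\dagger)\big]
\le\theta\langle\nabla F(x_t),z_{t+1}-x^\dagger\rangle .
\]
Multiply by $\gamma_t$, and put $\nu=k^2\theta^2/W\le1/4$. Since $\gamma_t\theta\nabla F(x_t)=\nu(z_t-z_{t+1})+\gamma_t\theta e_t$, the right side becomes
\[
\frac\nu2\|z_t-x^\dagger\|^2-\frac\nu2\|z_{t+1}-x^\dagger\|^2-\frac{k^2W}2\|x_t-a_t\|^2+\gamma_t\theta\langle e_t,z_{t+1}-x^\dagger\rangle .
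\]
We sum over any initial segment of at most $t_{\max}+1$ steps. If \eqref{eq:anchor} sends $c$ to $c^+$, Jensen's inequality gives
\[
2^{-j}\sum_{t\in\mathcal I}\gamma_t\big[F(x_t)-F(c)\big]\ge F(c^+)-F(c).
\]
The same holds for an unfinished block, with $c^+$ defined by the same formula. For each $j$, these bounds telescope to at least $F(x^\dagger)-F(x_0)\ge-40$. With Lemma~\ref{lem:search}, we obtain
\[
\sum_t\gamma_t\Big(\theta\big[F(x_t)-F(x^\dagger)\big]+\sum_j2^{-j}D_F(c_t^j,x_t)\Big)+\frac{k^2}2\sum_t\|x_t-a_t\|^2
\le40J+\frac{169}8+1\le\Gamma .
\]
All terms on the left are nonnegative.

A step with $\gamma_t=1$ ends an epoch, so there are at most $2^{J-1}$ such steps. Every other step has $\|x_t-a_t\|>r$. By \eqref{eq:budget}, there are at most $2\Gamma/(kr)^2\le338\,\Gamma p^2k$ of those. Thus the stage cannot have $t_{\max}+1$ steps, and the inequality holds for the whole stage. This proves \eqref{eq:energy}. Since $\theta\sum_t\gamma_t\ge\theta2^{J-1}=\Gamma$, Jensen's inequality gives the bound on the output.
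\end{proof}

The next lemma uses dyadic chaining, as in the Rademacher--Menshov inequality. Note that the maximum is inside the sum.

\begin{lemma}[Maximal inequality]\label{lem:max}
In an admissible ideal stage,
\[
\frac1M\sum_v\max_t\gamma_tu_v(x_t)^p\le(J+1)(9+14\Gamma).
\]
Consequently $\sum_v\max\pi_v=O(p^2J^2s)$, where the maximum is over all calls of the stage.
\end{lemma}

\begin{proof}
Write $Q(x,y)=\frac1M\sum_v(\psi_v(x)-\psi_v(y))^2$. For $j<J$, the anchors $c^j$ and $c^{j+1}$ are constant on each $j$-block $\mathcal I$, and the block has weight at least $2^{j-1}$. Averaging the squared triangle inequality over the block gives
\[
Q(c_{\mathcal I}^j,c_{\mathcal I}^{j+1})\le2^{2-j}\sum_{t\in\mathcal I}\gamma_t\big[Q(c_t^j,x_t)+Q(c_t^{j+1},x_t)\big].
\]
By \eqref{eq:hell} and \eqref{eq:energy},
\begin{equation}\label{eq:chain}
\sum_{j<J}\sum_{\mathcal I}Q(c_{\mathcal I}^j,c_{\mathcal I}^{j+1})\le12\Gamma,\qquad
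\sum_t\gamma_tQ(c_t^1,x_t)\le2\Gamma .
\end{equation}
The anchor $c^J$ equals $x_0$ throughout the stage. Telescope $\psi_v$ along $x_t,c_t^1,\dots,c_t^J$. The Cauchy--Schwarz inequality and $\gamma_t\le1$ give
\begin{align*}
\frac{\max_t\gamma_t\psi_v(x_t)^2}{J+1}\le{}&\psi_v(x_0)^2+\sum_{j<J}\sum_{\mathcal I}\big(\psi_v(c_{\mathcal I}^j)-\psi_v(c_{\mathcal I}^{j+1})\big)^2\\
&+\sum_t\gamma_t\big(\psi_v(x_t)-\psi_v(c_t^1)\big)^2 .
\end{align*}
Averaging over $v$, and using \eqref{eq:chain} and $\Omega(x_0)\le9$, proves the first claim.

Every call in step $t$ has $\lambda\ge\lambda_t$, so $\pi_v\le16\gamma_tL_v/k^2$. Lemma~\ref{lem:search} gives
\[
u_v(\tilde a_t)+9r/\eta\le u_v(x_t)+\omega/p\le(1+1/p)\max\{u_v(x_t),\omega\}.
\]
The $(p-2)$-th power of this quantity is at most $3(\omega^p+u_v(x_t)^p)/\omega^2$. Hence
\[
\pi_v\le\frac{16}M\left(\frac{\sigma+2}{k^2}+3p^2\,\frac{\omega^p+\gamma_tu_v(x_t)^p}{(k\omega\eta)^2}\right).
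\]
The second claim now follows from the first and from \eqref{eq:budget}.
\end{proof}

\begin{lemma}\label{lem:outer}
The ideal run has $\tO(1)$ stages, and all are admissible. Its last output $x$ satisfies $f(x)-f^*\le2\delta$, $\gap_p(x)\le13\varepsilon$ and $\|x\|\le13$.
\end{lemma}

\begin{proof}
The number of stages is immediate from their definition. For every $\eta$, we have $\Omega\ge1+\|\cdot\|^2$ and $\Omega(x^*)\le2$.

Initially $\Omega(0)\le(1+1/p)^{p/2}\le2$. An admissible stage with $\sigma=0$ ends with $\Omega\le3$, by Lemma~\ref{lem:stage}. One reduction of $\eta$ multiplies $\Omega$ by at most $(1+1/p)^p\le3$. Also $\|x^\dagger\|\le1$ when $\sigma=0$. So all these stages are admissible.

We claim that every stage with $\sigma>0$ starts from a point $x_0$ with
\begin{equation}\label{eq:inv}
\Omega(x_0)\le4,\qquad \sigma\big(f(x_0)-f(y)\big)\le12\sqrt{\Omega(y)}\quad\text{for all }y .
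\end{equation}
Condition \eqref{eq:inv} gives
\[
F(x_0)-F(y)\le12\sqrt{\Omega(y)}+4-\Omega(y)\le40 .
\]
It also shows that $\sqrt{\Omega(y)}\le13$ whenever $F(y)\le F(x_0)+1$. So a stage that satisfies \eqref{eq:inv} is admissible, and its output has $\Omega\le169$.

In the first such stage, $\Omega(x_0)\le3$ and $\sigma\|\nabla f(x_0)\|\le\sigma(G+2)\le1$. Therefore $\sigma(f(x_0)-f(y))\le\|x_0-y\|\le3\sqrt{\Omega(y)}$.

In a later stage, $\Omega(x_0)\le4$ because the algorithm did not stop. By induction, $x_0$ minimizes $\frac\sigma2f+\Omega$ to within $1$. Put $w=x_0+(y-x_0)/\sqrt{\Omega(y)}$. Convexity of $\sqrt\Omega$ gives $\sqrt{\Omega(w)}\le\sqrt{\Omega(x_0)}+1$. Hence
\[
\frac\sigma2\cdot\frac{f(x_0)-f(y)}{\sqrt{\Omega(y)}}\le\frac\sigma2\big(f(x_0)-f(w)\big)\le1+\Omega(w)-\Omega(x_0)\le6 .
\]
This proves \eqref{eq:inv}.

The last output has $\|x\|\le13$ and $\gap_p(x)\le\varepsilon\,\Omega(x)^{1/p}\le13\varepsilon$. Comparison with $x^*$ gives $\sigma(f(x)-f^*)\le3-\Omega(x)$. At termination, either $\Omega(x)\ge3$ or $\sigma=1/\delta$. In both cases $f(x)-f^*\le2\delta$.
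\end{proof}

\subsection*{The sampled solver}

\begin{lemma}\label{lem:solver}
Fix the data of a call of the ideal run, and run the sampled solver on them. Taking the expectation over the numbers $U_{v,i}$,
\[
\E\|y_H-x^\circ\|^2\le\Lambda^{O(p)}(4^{-H}+\zeta).
\]
\end{lemma}

\begin{proof}
Write $D_v(x)=D_{h_v}(x,x^\circ)$ and $D=\sum_vD_v$. Consider iteration $i$, and condition on the earlier iterations. This fixes $y=y_{i-1}$ and $g$. The indicators $\chi_v$ of the events $U_{v,i}\le\pi_v$ remain independent, with means $\pi_v$.

By the optimality of $x^\circ$, the gradient of the objective of \eqref{eq:model} at $x^\circ$ is
\[
e=g-\nabla F(y)+\sum_v\Big(\frac{\chi_v}{\pi_v}-1\Big)\big(\nabla h_v(x^\circ)-\nabla h_v(y)\big).
\]
Terms with $\pi_v=1$ vanish, and the others have $\pi_v\ge8L_v/\lambda$. By \eqref{eq:coco},
\[
\E\|e\|^2\le\zeta^2+\lambda D(y)/4 .
\]
Since $x^\circ\in\cK$, the optimality condition for $y^+$ gives
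\[
\sum_v\frac{\chi_v}{\pi_v}D_v(y^+)+\lambda\|y^+-x^\circ\|^2\le-\langle e,y^+-x^\circ\rangle .
\]
Therefore
\begin{equation}\label{eq:emp}
\|y^+-x^\circ\|\le\frac{\|e\|}\lambda,\qquad \sum_v\frac{\chi_v}{\pi_v}D_v(y^+)\le\frac{\|e\|^2}{4\lambda}.
\end{equation}

We next pass from the sampled sum to the full sum. Fix $v$ with $\pi_v<1$. Let $y^{\rm in}$ and $y^{\rm out}$ solve \eqref{eq:model} with $\chi_v$ set to $1$ and to $0$, respectively. Strong convexity and \eqref{eq:coco} give
\[
\|y^{\rm in}-y^{\rm out}\|\le\frac{\|\nabla h_v(y^{\rm in})-\nabla h_v(y)\|}{\lambda\pi_v}
\le\frac{\sqrt{2L_v}}{8L_v}\Big(\sqrt{D_v(y^{\rm in})}+\sqrt{D_v(y)}\Big).
\]
By \eqref{eq:coco}, $\sqrt{D_v}$ is $\sqrt{L_v/2}$-Lipschitz on $\cK$. Thus
\[
\sqrt{D_v(y^{\rm out})}\le\tfrac98\sqrt{D_v(y^{\rm in})}+\tfrac18\sqrt{D_v(y)} .
\]
For either value of $\chi_v$, it follows that $D_v(y^+)\le3D_v(y^{\rm in})+D_v(y)/32$. Since $y^{\rm in}$ is independent of $\chi_v$,
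\[
\E D_v(y^+)\le3\,\E\Big[\frac{\chi_v}{\pi_v}D_v(y^+)\Big]+\frac{D_v(y)}{32}.
\]
This also holds when $\pi_v=1$. Summing over $v$ and using \eqref{eq:emp},
\[
\E D(y^+)\le\Big(\frac3{16}+\frac1{32}\Big)D(y)+\frac{\zeta^2}\lambda\le\frac{D(y)}4+\frac{\zeta^2}\lambda .
\]
Rounding $y^+$ changes $D$ by at most $6r\zeta\sum_vL_v$. We also have $\lambda\ge1$, and both $D(y_0)$ and $\sum_vL_v$ are at most $\Lambda^{O(p)}$. Iterating gives $\E D(y_{H-1})\le\Lambda^{O(p)}(4^{-H}+\zeta)$. The first inequality of \eqref{eq:emp}, applied in iteration $H$, completes the proof.
\end{proof}

\subsection*{Completion of the proof}

\emph{The two runs coincide.}
By Lemmas \ref{lem:stage} and \ref{lem:outer}, the ideal run makes at most $\tO(k)$ calls, whatever the shifts are. For each ideal call, run the sampled solver on its data, always with the same numbers $U_{v,i}$. These data depend only on earlier shifts, so Lemma~\ref{lem:solver} applies conditionally on them.

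The fresh shift of the call is independent of $(y_H,x^\circ)$. The shifted grid rounds these two points differently with probability at most $m\|y_H-x^\circ\|/\tau$. Choose $H=O(p\log\Lambda)$ and $\zeta=\Lambda^{-O(p)}$ so that the expectations of these probabilities sum to at most $1/20$. If no call is rounded differently, induction over the calls shows that the actual run equals the ideal run.

\emph{Few descriptions are sent.}
Condition on all shifts. Node $v$ is sampled in some ideal call only if $U_{v,i}\le\max\pi_v$ for some $i\le H$, where the maximum is over all ideal calls. By Lemmas \ref{lem:max} and \ref{lem:outer}, the expected number of such nodes is $\tO(s)$. By Markov's inequality, their number is $\tO(s)$ with probability at least $19/20$. Both good events therefore hold with probability at least $9/10$, and we now assume that they do.

\emph{Round count.}
All transmitted coordinates, including partial sums, have magnitude at most $\Lambda^{O(p)}$ and need precision $\Lambda^{-O(p)}$. A vector thus takes $O(m\log^2\Lambda)$ bits. The same precision suffices to estimate $\Omega$. Each broadcast or sum takes $O(\Delta)$ rounds on the two trees, and there are $\tO(k)$ of them.

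With its description, a node sends its identity and the binary orders of magnitude of its numbers $U_{v,i}$, truncated at the least possible value of $\pi_v$. The root can then decide whether that node belongs to any later sample. This takes $\tO(q)$ messages per node. The number of new messages in each iteration is reported by one additional sum.

If every node forwards a message whenever it has one, then $n$ messages reach the root of a tree of depth $\Delta$ within $n+\Delta$ rounds \cite{peleg}. The total number of rounds is therefore
\[
\tO(k\Delta+sq)=\tO(N).
\]
Lemma~\ref{lem:outer} gives the accuracy. The factor $2$ from reducing $p$, and the final rounding with $\zeta$ small enough, raise its bounds to at most $3\delta(N)$ and $27\varepsilon_p(N)$. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:lower}}

By scaling, assume $L=R=1$. Symbols local to Appendix A are reused here. Put
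\[
s=\lceil28N/q\rceil,\qquad n=sqB,\qquad \Delta'=\Delta-2,\qquad K=\lceil N/\Delta'\rceil+1 .
\]
Then $28NB\le n\le29NB$ and $K\le\min\{2N,5N/\Delta\}$.

The graph is a bidirectional path $w_0,\dots,w_{\Delta'}$ with $s\Delta$ leaves attached to each end. It has diameter $\Delta$ and $M\le3s\Delta$ nodes. The input consists of two strings $X,Y\in\{0,1\}^n$, each divided into $s$ pieces of $qB$ bits. Each piece of $X$ is the description of $\Delta$ leaves at $w_0$. Each piece of $Y$ is the description of $\Delta$ leaves at $w_{\Delta'}$. The path nodes have $f_v=0$ and $S_v=\R^m$.

We first define a bit that this network cannot predict. We then construct sets for which every nearly feasible point reveals that bit.

\subsection*{A bit that the network cannot predict}

We use the following special case of Vadhan's locally computable strong extractors \cite{vadhan}. For all sufficiently large $n$, there are $b=O(\log n)$ and a map $\Ext:\{0,1\}^n\times\{0,1\}^b\to\{0,1\}^b$ with two properties.
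\begin{enumerate}
\item[(E1)] For each $z$, the value $\Ext(X,z)$ depends on only $O(\log n)$ bits of $X$.
\item[(E2)] Suppose that a random string $X$ takes no value with probability above $2^{-n/2}$. Then the total variation distance of $\Ext(X,z)$ from uniform, averaged over uniform $z$, is at most $n^{-2}$.
\end{enumerate}
The hypothesis on $m$ and $B$ ensures that $n$ is large enough and that $b\le B$.

Let $Z_0$ be the first $b$ bits of $Y$. Put $Z_j=\Ext(X,Z_{j-1})$ for odd $j$, and $Z_j=\Ext(Y,Z_{j-1})$ for even $j\ge2$. The \emph{target bit} is the first bit of $Z_K$.

\begin{lemma}\label{lem:bit}
Let $X$ and $Y$ be independent and uniform. One of the two end nodes of the path cannot guess the target bit with probability $2/3$ or more, under any $N$-round algorithm.
\end{lemma}

\begin{proof}
It suffices to prove the bound for each fixed value of the algorithm's randomness. We simulate the algorithm by a protocol between Alice, who knows $X$, and Bob, who knows $Y$. Alice's \emph{boundary messages} are those from $w_0$ to $w_1$. Bob's are those from $w_{\Delta'}$ to $w_{\Delta'-1}$.

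A boundary message needs at least $\Delta'$ rounds to influence one of the other player. Hence a player can compute their own boundary messages through round $j\Delta'$ from their input and the other player's boundary messages through round $(j-1)\Delta'$.

The players alternate, starting with Alice. In turn $j<K$, the speaker sends their boundary messages through round $j\Delta'$ that they have not yet sent. The speaker of turn $K$ can then compute the guess of their end node, and sends it. Call the protocol messages $\Pi_1,\dots,\Pi_K$. They have fixed lengths, with total at most $4NB+1$.

We now follow the alternating extraction argument of \cite{dp}. Let
\[
V_j=(\Pi_1,Z_0,\Pi_2,Z_1,\dots,\Pi_j,Z_{j-1}).
\]
Each entry is a function of the earlier entries and of only one of $X$ and $Y$. So $X$ and $Y$ are independent given any prefix of $V_K$. The length of $V_K$ is at most $4NB+1+Kb\le7NB\le n/4$.

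Let $\kappa_j$ be the expected total variation distance from uniform of the law of $Z_j$ given $V_j$. Then $\kappa_0=0$. Suppose that $j<K$ is odd; the even case is symmetric. Given $V_j$, the string $Z_j$ is a function of $X$, while $\Pi_{j+1}$ is a function of $Y$. Thus, given $V'=(V_j,\Pi_{j+1})$, the string $Z_j$ is independent of $Y$ and has expected distance $\kappa_j$ from uniform.

The values of $V'$ with probability below $2^{-n/2}$ have total probability at most $2^{-n/4}$. Given any other value, $Y$ satisfies the hypothesis of (E2). The distance of $\Ext(Y,z)$ from uniform lies in $[0,1]$. Replacing a uniform $z$ by $Z_j$ therefore increases its expectation by at most $\kappa_j$. Since $V_{j+1}=(V',Z_j)$, we get
\[
\kappa_{j+1}\le\kappa_j+n^{-2}+2^{-n/4}.
\]
Hence $\kappa_K<1/6$. The guess is determined by $V_K$, so it is correct with probability at most $1/2+\kappa_K<2/3$.
\end{proof}

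\subsection*{Encoding the bit in convex sets}

By (E1), the target bit is computed by a program that reads one input bit per step and has exactly $\ell=O(K\log n)$ steps. Its state consists of the step number, the current string $Z_j$, and the bits read towards the next string. There are $n^{O(1)}$ states. Merge the states after step $\ell$ into two terminal states, $+$ and $-$, according to the result.

Each nonterminal state $a$ reads one specified input bit, which determines its successor $a^+$. We say that $a$ \emph{belongs} to the piece containing that bit. On a given input, the program follows a path of distinct states $a_0,\dots,a_\ell$, where $a_0$ is fixed.

Fix unit vectors $e_a\in\R^m$, one for each state and independent of the input, such that
\[
|\langle e_a,e_{a'}\rangle|\le\frac1{100(\ell+1)^2}\qquad(a\ne a').
\]
By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability once $m\ge C\ell^4\log n$. Our hypothesis on $m$ ensures this.

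Put $\alpha=1/(2\sqrt{\ell+1})$ and $\beta=\alpha/(50(\ell+1))$. For each of the $2s$ pieces $i$, let $P_i$ be the polyhedron defined by
\begin{gather}
\langle e_a-e_{a^+},x\rangle\le\beta\quad\text{for every state $a$ that belongs to piece $i$},\label{eq:trans}\\
\langle e_{a_0},x\rangle\ge\alpha-\beta,\qquad\langle e_++e_-,x\rangle\le\alpha+\beta.\label{eq:ends}
\end{gather}
The set $P_i$ is determined by the $qB$ bits of piece $i$. In the first format, a leaf holding piece $i$ has $S_v=P_i$ and $f_v=0$. In the second, it has $S_v=\R^m$ and $f_v=\frac12\dist(\cdot,P_i)^2$.

The point $x^*=\alpha\sum_{j=0}^\ell e_{a_j}$ has norm at most $1$. Its inner product with $e_a$ is within $\beta/2$ of $\alpha$ if $a$ is on the path, and within $\beta/2$ of $0$ otherwise. The successor of a nonterminal path state is on the path, and exactly one terminal state is on the path. So $x^*$ lies in every $P_i$. Both formats therefore satisfy Assumption~\ref{a2}, with $G=1$ and $f^*=0$.

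\begin{lemma}\label{lem:decode}
Let $\ell_i$ be the number of the states $a_0,\dots,a_{\ell-1}$ that belong to piece $i$, and put
\[
A(x)=\sum_i\sqrt{\ell_i}\,\dist(x,P_i).
\]
If $A(x)<\alpha/16$, then $a_\ell$ is the terminal state whose vector has the larger inner product with $x$.
\end{lemma}

\begin{proof}
Add the inequalities \eqref{eq:trans} for the path states that belong to piece $i$. The resulting normal vector is a combination of at most $2\ell_i$ path vectors with coefficients $\pm1$, so its norm is at most $2\sqrt{\ell_i}$. Its inner product with $x$ is therefore at most $\ell_i\beta+2\sqrt{\ell_i}\dist(x,P_i)$. Summing over $i$,
\[
\langle e_{a_0}-e_{a_\ell},x\rangle\le\ell\beta+2A(x).
\]
Some $P_i$ is within distance $A(x)$ of $x$. Hence \eqref{eq:ends} gives
\[
\langle e_{a_0},x\rangle\ge\alpha-\beta-A(x),\qquad\langle e_++e_-,x\rangle\le\alpha+\beta+2A(x).
\]
Combining the three inequalities,
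\[
2\langle e_{a_\ell},x\rangle-\langle e_++e_-,x\rangle\ge\alpha-(2\ell+3)\beta-8A(x)\ge\frac\alpha2-8A(x)>0 .\qedhere
\]
\end{proof}

Consider the output $x$ of the end node from Lemma~\ref{lem:bit}, in either format. This node can guess the target bit by comparing $\langle e_+,x\rangle$ with $\langle e_-,x\rangle$. By the two lemmas, $A(x)\ge\alpha/16$ with probability at least $1/3$ for uniform $(X,Y)$. The same then holds for some fixed input.

At most $\min\{\ell,2s\}$ of the numbers $\ell_i$ are nonzero, and they sum to $\ell$. Each piece is held by at least a fraction $1/(3s)$ of the nodes. Let $\gap_p$ refer to the sets of the first format. For $p\ge2$, H\"older's inequality gives
\[
A(x)\le\sqrt\ell\,\min\{\ell,2s\}^{1/2-1/p}\,(3s)^{1/p}\,\gap_p(x).
\]
On the event $A(x)\ge\alpha/16$, we conclude that
\[
\gap_p(x)\ge\frac c{\ell\,s^{1/p}\min\{\ell,s\}^{1/2-1/p}} .
\]
Substituting $\ell=O((N/\Delta)\log(NB))$ and $s\le29N/q$ proves (a). In the second format,
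\[
f(x)-f^*=\tfrac12\gap_2(x)^2\ge\frac c{\ell^2s},
\]
which proves (b). \qed

\section*{Appendix C: Proof of Proposition \ref{prop:linear}}

Give half of the nodes the horizontal axis. Give the other half the line through $(1,0)$ at angle $\phi$. The projection onto the second line is an affine map whose coefficients are trigonometric polynomials of degree at most $2$ in $\phi$. Hence the coordinates $x_1(\phi),x_2(\phi)$ of the output are trigonometric polynomials of degree at most $2N$. At $\phi=0$, every computed vector is zero.

The polynomial $g(\phi)=(x_1(\phi)-1)\sin\phi$ has degree at most $2N+1$, and $g'(0)=-1$. Bernstein's inequality states that $\max|g'|\le(2N+1)\max|g|$. It gives $\max|g|\ge1/(2N+1)$. It also shows that $|g|\ge\frac12\max|g|$ within distance $1/(4N+2)$ of a maximizer. So $|g(\phi)|\ge1/(4N+2)$ for some angle described by $O(\log(2N))$ bits.

The distances of the output to the two lines are $|x_2|$ and $|(x_1-1)\sin\phi-x_2\cos\phi|$. Their sum is at least $|g(\phi)|$ and at most $2\gap_2(x)$. The claim follows. \qed

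\end{document}
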